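\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lo}{\mathrm{low}}
\newcommand{\hi}{\mathrm{top}}

\title{Interactive Hierarchical Clustering with Learnable Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user can convey any binary hierarchy on $n$ points by answering about $n\log n$ triplet queries. We determine how far the geometry of the data reduces this number when the user is truthful and each cluster of the target can be learned by an ordinary classifier. If the target is binary and its clusters come from a known family of VC dimension $v\ge2$, then $O(v/\eps)$ queries in expectation give expected triplet distance $\eps$, whatever the value of $n$. This is the order of the sample size needed to learn just one cluster. Exact recovery takes $O(n\log v)$ queries. These are the two ends of a single tradeoff, which for small $\eps$ is optimal in the worst case. For small $\eps$ and large $n$, we also show that random triplets are worse by a factor $\Theta(1/\eps)$. Targets of unbounded degree cost the same extra factor with triplet queries, and larger subtree queries remove it.
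\end{abstract}

\section{Introduction}

A data set can be arranged into many sensible hierarchies, and only its user knows which one is wanted. \citet{VD16} proposed to find out by interaction. The user has in mind a tree $T^*$ on a set $X$ of $n$ points, and the following exchange is repeated.
\begin{itemize}
\item The machine displays a binary tree on a subset $S\subseteq X$.
\item The user approves it, or names a \emph{triplet} $(\{a,b\},c)$ that it misses: $T^*$ has a cluster with $a$ and $b$ but without $c$, and the displayed tree has none.
\end{itemize}
When $S$ has three points and $T^*$ is binary, the user is simply picking the odd one out.

Such answers determine a binary $T^*$ after $\Theta(n\log n)$ rounds, far more than a person will sit through. Vikram and Dasgupta argued that the geometry of the data has to supply most of the information. They encoded it in a Bayesian model, and found in experiments that a little feedback helps a lot and that selected queries do better than random ones. They gave no bound on the amount of feedback needed. How small can it be, and how much is gained by selecting the queries?

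Some link between the geometry and the user's wishes must be assumed. We assume only that \emph{each cluster of $T^*$, taken by itself, can be learned from labeled examples}. For instance, the clusters may be boxes, or balls in an unknown Mahalanobis metric, or separable with a margin. There is no prior and no generative model, and the tree may be arbitrarily unbalanced.

Let the clusters come from a family of VC dimension $v$. In the worst case, learning one of them to error $\eps$ takes $\Theta(v/\eps)$ random labels \citep{EHKV89,H16}. A hierarchy of accuracy $\eps$ can involve $1/\eps$ different clusters, so one might expect to pay $v/\eps^2$. We show that a whole binary hierarchy costs only $O(v/\eps)$ three-point queries. More generally, for $2\le v\le n/2$ and all sufficiently small $\eps\ge 0$, the worst-case number of queries needed for expected triplet distance $\eps$ is of order
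\begin{equation}\label{eq:phi}
\Phi(n,v,\eps)\;=\;n\,\ln\Big(1+\frac{v}{1+\eps n}\Big).
\end{equation}
This is $\Theta(v/\eps)$ when $n\ge v/\eps$. It is $\Theta(n\log v)$ when $\eps=0$, and it returns to $n\log n$ when the geometry is uninformative.

\subsubsection*{The querying strategy}

How can $1/\eps$ classifiers be trained for the price of one? We maintain the restriction of $T^*$ to a growing random sample, which we call the \emph{skeleton}. Finding where a point attaches to the skeleton labels it for all the clusters of the skeleton at once. Binary search does this with logarithmically many queries. We bring the expected cost down to a constant by letting the classifiers of the previous round guess the location. The user checks each guess, so a poor classifier can waste queries but cannot corrupt a label.

\subsubsection*{The clustering algorithm}

Separately trained classifiers need not define nested sets, and a triple can be affected by errors at any depth of the tree. We prove a stability lemma showing that these errors do not accumulate with depth. The triplet error is at most a constant times a weighted \emph{average} of the errors of the clusters. A convex program then turns the classifiers into a tree. The whole procedure treats the classification algorithm as a black box and otherwise runs in polynomial time.

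\medskip
Finally, we prove lower bounds that settle how several querying schemes compare (Table~\ref{tab}). Selecting the queries saves a factor of $1/\eps$. When $T^*$ is not binary, so does showing subtrees in place of triples.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Target & Displayed set $S$ & Number of queries\\
\hline
binary & three selected points & $\Theta(v/\eps)$\\
binary & three random points & $\Theta(v/\eps^2)$\\
any degrees & three selected points & $\Theta(v/\eps^2)$\\
any degrees & $O(1/\eps)$ selected points & $\Theta(v/\eps)$\\
\hline
\end{tabular}
\caption{Expected number of queries needed to miss at most $\eps\binom n3$ triplets of $T^*$ in expectation, in the worst case over families of VC dimension $v\ge3$. Here $\eps$ is small and $n\ge v/\eps$.}
\label{tab}
\end{table}

\subsection{Other related work}

Without geometry, $\Theta(n\log n)$ adaptive triplet queries recover a binary tree \citep{PT86,KLW96,EK18}, and about $n/\eps$ random triplets approximate it \citep{AYVFDM23}. \citet{ACLM26} study reconstruction from sampled quartets. \citet{TD18} and \citet{TH20} give general Bayesian methods for interactive structure learning. These need a posterior sampler, and their rates involve quantities, such as a splitting index, that must be bounded separately for each problem.

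The closest statistical work is the high-arity PAC theory of \citet{CM24}. It characterizes, by a VC-type dimension, the relational structures that can be learned when every tuple in a random sample of points is labeled. In that model the labels are free, whereas they are what we count. Geometry has also been used to save queries in ranking \citep{JN11} and in flat clustering \citep{BCLP20}, and \citet{AM08} reduce ranking to the classification of pairs.

Our skeleton borrows from randomized incremental construction \citep{CS89}, backwards analysis \citep{S93} and the nested samples of skip lists \citep{P90}. The lower bounds use standard counting and deferred-decision arguments.

\section{Hierarchies and geometry}

\subsection{Triplets}

Let $n\ge3$ and let $\mu$ be the uniform distribution on $X$. A hierarchy is a rooted tree with leaf set $X$ in which every internal node has at least two children. Its \emph{clusters} are the leaf sets of its nodes. Let $D$ be the largest number of children of a node of $T^*$. Write $\Delta(T)$ for the set of triplets of $T$, and put
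\[
\err(T^*,T)=|\Delta(T^*)\setminus\Delta(T)|\Big/\binom n3 .
\]
This vanishes exactly when $T$ refines $T^*$. For binary $T^*$ it is the triplet distance of \citet{VD16}. For other targets their distance is larger by the factor $\binom n3/|\Delta(T^*)|$. If $x,y,z$ are independent draws from $\mu$, then
\begin{equation}\label{eq:err}
\err(T^*,T)\le 14\,\Pr\big[x,y,z\text{ are distinct and }(\{x,y\},z)\in\Delta(T^*)\setminus\Delta(T)\big],
\end{equation}
because the probability equals $2|\Delta(T^*)\setminus\Delta(T)|/n^3$.

A \emph{query of size $s$} displays any binary tree on $s$ points of $X$. The user is \emph{truthful}: she approves if every triplet of $T^*$ on these points is displayed, and otherwise reports a missing one of her own choosing. Only Theorem~\ref{thm:random} departs from this assumption.

\subsection{Learnable clusters}

A \emph{learner} knows $X$ and its features. It receives independent draws from $\mu$, labeled by membership in a set $U$, and returns a set $h\subseteq X$. Its error is $\mu(h\oplus U)$, where $\oplus$ denotes symmetric difference. It has \emph{sample bound} $m(\cdot)$ if, for every cluster $U$ of $T^*$, it achieves expected error at most $\alpha$ from $m(\alpha)$ examples. It has \emph{rate} $v$ if, for every such $U$ and every $m$, its expected error from $m$ examples is at most $v/m$.

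\begin{fact}[\citealp{H16}]\label{fact}
For a family $\F$ of VC dimension $v\ge1$, there is a learner with the following property. For all $U\in\F$ and $\delta\in(0,1)$, its error from $m$ examples is $O((v+\ln(1/\delta))/m)$ with probability at least $1-\delta$. It takes a majority vote of polynomially many members of $\F$, each consistent with a prescribed subsample.
\end{fact}

Integrating over $\delta$ shows that this learner has rate $O(v)$ whenever the clusters of $T^*$ lie in $\F$. Here are three cases with a polynomial-time learner.
\begin{enumerate}
\item \emph{An unknown metric.} Let $X\subset\R^d$. Suppose that in some Mahalanobis metric every point of a cluster is closer to all members of the cluster than to any outsider. This is the strict separation of \citet{BBV08}, except that the metric is hidden. Each cluster is then cut out by a quadratic inequality, and a consistent one can be found by linear programming. The rate is $O(d^2)$, or $O(d)$ if the metric only reweights the features.

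\item \emph{A margin.} Let $X$ lie in the unit ball of a kernel space, and let each cluster be separated from its complement with margin $\gamma$. The perceptron makes $O(1/\gamma^2)$ mistakes, so a random one of its iterates has rate $O(1/\gamma^2)$.

\item \emph{A nearly correct tree.} Let $T_0$ be a binary tree computed from the data, say by average linkage. Suppose $k$ subtree-prune and regraft moves turn it into a refinement of $T^*$. One move raises the number of edges needed to separate a set from its complement by at most one (compare \citealp{B04}), since we can cut the edge above the moved subtree. So each cluster of $T^*$ can be cut out of $T_0$ by $k+1$ edges. Such sets have VC dimension at most $2k+3$. Indeed, a matching of $2k+4$ leaves with least total length uses edge-disjoint paths, and splitting every matched pair takes $k+2$ edges. A minimum cut gives a consistent set, and the rate is $O(k+1)$.
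\end{enumerate}

\section{Adding interaction}

Our main result reduces interactive hierarchical clustering to classification. All constants in this section are absolute.

\begin{theorem}\label{thm:main}
Let $T^*$ be any hierarchy, and suppose we have a learner with a known sample bound $m(\cdot)$. For every $J\ge1$, there is an algorithm that returns a binary tree $T$ with $\E\,\err(T^*,T)=O(2^{-J})$ after an expected
\[
O\Big(\sum_{j=1}^J\big(2^j+m(2^{-j})\big)\Big)
\]
queries, each of size at most $\min(D,2^J)+1$. Each query can be replaced by at most $\min(D,2^J)$ queries of size three. The algorithm calls the learner $O(2^J)$ times and otherwise takes time polynomial in $n$ and the displayed bound.
\end{theorem}

For example, if $m(\alpha)=\lceil c\alpha^{-p}\rceil$ with $c,p\ge1$, the number of queries is $O(m(2^{-J}))$.

\subsection{A random skeleton}

Draw $r_1,r_2,\ldots$ independently from $\mu$. The \emph{skeleton} $T_t$ is the restriction of $T^*$ to $\{r_1,\ldots,r_t\}$. We identify its internal nodes with the corresponding lowest common ancestors in $T^*$.

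The \emph{territory} of a node $u$ of $T_t$ is the largest cluster of $T^*$ whose skeleton points are exactly those below $u$. The root has territory $X$. If $u$ has parent $p$ in $T_t$, its territory is the cluster of the child of $p$ in $T^*$ that leads to $u$. For $a\ne b$, let $U(a,b)$ be the largest cluster of $T^*$ that contains $a$ but not $b$. The territories of the non-root nodes then form the family
\[
\U_t=\{U(r_a,r_b): a,b\le t,\ r_a\ne r_b\}.
\]
It grows with $t$ and has fewer than $2t$ members. The \emph{home} of a point $x$ at time $t$ is the lowest node of $T_t$ whose territory contains $x$. The home determines which territories contain $x$.

The territories of a small skeleton already witness almost all triplets.

\begin{lemma}\label{lem:coarse}
Let $x,y,z$ be fresh independent draws from $\mu$. The probability that $(\{x,y\},z)\in\Delta(T^*)$ but no member of $\U_N$ contains $x,y$ and omits $z$ is at most $2/(N+1)$.
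\end{lemma}

\begin{proof}
Fix $y$, and let $\rho(p)$ be the size of the smallest cluster containing $y$ and $p$. The triplet implies $\rho(x)<\rho(z)$. If there are $a,b\le N$ with
\[
\rho(r_a)\le\rho(x)<\rho(r_b)\le\rho(z),
\]
then $U(r_a,r_b)$ contains $x,y$ and omits $z$.

There is no suitable $a$ only if $\rho(x)$ is the strict minimum of $N+1$ exchangeable values, which has probability at most $1/(N+1)$. There is no suitable $b$ only if, among the $N+2$ values of $x,z,r_1,\ldots,r_N$, that of $z$ is the unique smallest one exceeding $\rho(x)$. Each index has at most one such successor, so by exchangeability this also has probability at most $1/(N+1)$.
\end{proof}

Suppose the machine knows the current skeleton $T_k$. To \emph{probe} an internal node $u$ with a point $x$ is to find out which child of $u$, if any, has $x$ in its territory. The result also answers the same question in every earlier skeleton that contains $u$.

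\begin{lemma}\label{lem:probe}
If $u$ has $\ell$ children, it can be probed with one query of size $\ell+1$, or with $\lceil\ell/2\rceil$ queries of size three.
\end{lemma}

\begin{proof}
No query is needed if $x$ is a skeleton point. Otherwise take skeleton points $a_1,\ldots,a_\ell$, one below each child. Display any binary tree on these points and $x$ in which $x$ is a child of the root. The target has no triplet among the $a_i$, and all triplets $(\{a_i,a_j\},x)$ are displayed. So a missing triplet must have the form $(\{x,a_i\},a_j)$, and this belongs to $\Delta(T^*)$ exactly when $x$ is in the territory of the $i$-th child. Thus any correction identifies the child, and approval means there is none. The same test can be applied to two children at a time.
\end{proof}

We also need to know how the skeleton grows. A repeated point changes nothing. If $r_{t+1}$ is new and has home $u$ at time $t$, there are two possibilities.
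\begin{enumerate}
\item[(i)] If $r_{t+1}$ is below $u$ in $T^*$, it becomes a new leaf child of $u$.
\item[(ii)] Otherwise a new internal node appears directly above $u$. Its children are $u$ and $r_{t+1}$, and it takes over the old territory of $u$.
\end{enumerate}
In both cases, every point whose home was not $u$ keeps its home. When $u$ is a leaf, case (ii) holds. When $u$ is internal, one query tells the cases apart: display $(\{r_{t+1},a\},b)$, with skeleton points $a,b$ below different children of $u$. The user objects exactly in case (ii).

\subsection{Intelligent queries}

Suppose $k\ge2^j$ and we have a classifier $h_U$ for every $U\in\U_{2^j}$. The procedure \texttt{LOCATE} finds the home of a point $x$ at time $k$. All its probes are made in the current skeleton $T_k$.
\begin{enumerate}
\item \emph{Guess and check.} For $i=j,j-1,\ldots,0$, walk down $T_{2^i}$ from the root, moving to a child whose classifier accepts $x$ for as long as there is one. Probe the node reached, if it is internal, and its parent in $T_{2^i}$, if it has one. These probes show whether the node is the home of $x$ at time $2^i$. Stop at the first $i$ for which it is. The guess for $i=0$ is always right.

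\item \emph{Replay.} Go through the insertions of $r_t$ for $t=2^i+1,\ldots,k$, updating the home $u$ of $x$. It can change only if $r_t$ also had home $u$. In case (i), the earlier probe of $u$ tells whether $x$ moves to the new leaf. In case (ii), probe the new internal node, which tells whether the home is now that node, the new leaf, or still $u$.
\end{enumerate}
Throughout the replay, the current home has been probed if it is internal. The output is correct whatever the classifiers are. Their quality affects only the cost.

\begin{lemma}\label{lem:locate}
Let $2^j\le k\le2^{j+1}$. Suppose that, given $r_1,\ldots,r_k$, each $h_U$ has expected error at most $\beta2^{-j}$. If $x\sim\mu$ is independent of these points and of the classifiers, then \texttt{LOCATE} makes $O(\log(2+\beta))$ probes in expectation.
\end{lemma}

\begin{proof}
Let $E_t$ be the event that $r_t$ creates an internal node and that, at time $t$, this node is the home of $x$ or the parent of that home. The replay makes a probe at time $t$ only if $E_t$ occurs.

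Condition on $x$, on the multiset $\{r_1,\ldots,r_t\}$, and on the later draws. This fixes the home and its parent at time $t$. An internal node is the lowest common ancestor of two draws, and it survives the deletion of any other draw. So at most four of the $t$ draws would cause $E_t$ by coming last, and the conditional probability of $E_t$ is at most $4/t$. The conditioning determines every $E_{t'}$ with $t'>t$, so $\Pr[E_t\cap E_{t'}]\le16/(tt')$. Let $Z_i$ count the events $E_t$ that occur with $2^i<t\le\min(2^{i+1},k)$. Since $4\ln2<3$, we get $\E Z_i\le3$ and $\E Z_i^2\le12$.

Let $W_i$ be the event that $h_U$ errs on $x$ for some $U\in\U_{2^i}$. A union bound gives $\Pr[W_i]\le2^{i+1-j}\beta$. The guess at level $i$ can fail only if $W_i$ occurs. Hence the number of probes is at most
\begin{equation}\label{eq:cost}
2+Z_j+\sum_{i=1}^j\mathbf 1_{W_i}\,(2+Z_{i-1}).
\end{equation}
By Cauchy--Schwarz, its expectation is at most
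\[
5+6\sum_{i=1}^j\min\big(1,\,2^{i+1-j}\beta\big)^{1/2}=O(\log(2+\beta)).\qedhere
\]
\end{proof}

Given sample sizes $m_1,\ldots,m_J$, the machine starts from $T_1$, which needs no classifiers, and works in rounds. In round $j=1,\ldots,J$ it does the following, always calling \texttt{LOCATE} with the classifiers of the previous round.
\begin{itemize}
\item Locate and insert $r_t$ for $t=2^{j-1}+1,\ldots,2^j$.
\item Draw $m_j$ fresh points and locate them in $T_{2^j}$.
\item For each $U\in\U_{2^j}$, label these points using their homes, and run the learner to get $h_U$.
\end{itemize}
The labels are always right, and each training sample is independent of the skeleton. So if the learner has expected error at most $\beta2^{-j}$ from $m_j$ examples for every $j$, Lemma~\ref{lem:locate} applies to every call. The expected number of queries in all the rounds is then
\begin{equation}\label{eq:rounds}
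O\Big(\log(2+\beta)\sum_{j=1}^J(2^j+m_j)\Big).
\end{equation}

\subsection{Turning classifiers into a tree}

Put $N=2^J$, fix the skeleton $T_N$, and write $X_u$ for the territory of $u$. A \emph{placement} $\phi$ assigns a node of $T_N$ to every point of $X$. Let $\widehat X_u$ be the set of points placed at or below $u$. These sets are nested or disjoint, so we can build a binary tree $T_\phi$ that has every nonempty $\widehat X_u$ as a cluster.

For points $y,z$, let $\lo(y,z)$ be the lowest node whose territory contains both. Let $\hi(y,z)$ be the highest node whose territory contains $y$ but not $z$, if there is one. Both are determined by the homes of $y$ and $z$. With $y,z$ drawn independently from $\mu$, define
\[
w(u)=\Pr[\lo(y,z)=u]+\Pr[\hi(y,z)=u].
\]
These weights sum to at most $2$, however deep the tree is.

\begin{lemma}[Stability]\label{lem:stable}
Call $(x,y,z)$ \emph{broken} if some $X_u$ contains $x,y$ and omits $z$, but no $\widehat X_u$ does. For any placement and independent $x,y,z\sim\mu$,
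\[
\Pr[(x,y,z)\text{ is broken}]\le10\sum_u w(u)\,\mu(X_u\oplus\widehat X_u).
\]
\end{lemma}

\begin{proof}
Say that $u$ \emph{loses} the points of $X_u\setminus\widehat X_u$ and \emph{gains} those of $\widehat X_u\setminus X_u$. Let $\omega(x)$ be the total weight of the nodes that lose or gain $x$. The sum in the statement equals $\E\,\omega(x)$.

Take a broken triple. The nodes whose territories contain $x,y$ and omit $z$ form a path $P$ from $\lo(x,y)$ up to $\hi(y,z)$. Each node of $P$ loses $x$, loses $y$, or gains $z$. Those that lose $x$ form a bottom segment of $P$, as do those that lose $y$. Those that gain $z$ form a top segment. By the symmetry between $x$ and $y$, at the cost of a factor $2$ we need only count triples for which every node of $P$ loses $x$ or gains $z$.

\emph{Case 1: no node of $P$ gains $z$, or some node of $P$ loses $x$ and $\omega(z)\le\omega(x)$.} Then $\lo(x,y)$ loses $x$, and so does every lower node whose territory contains $x$. Thus the path from the home of $x$ up to $\hi(y,z)$ has weight at most $2\omega(x)$. Let $A(x)$ be the longest upward path that starts at the home of $x$ and has weight at most $2\omega(x)$, allowing the empty path. It depends only on $x$, and it contains $\hi(y,z)$. Given $x$, this case therefore has probability at most $2\omega(x)$.

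\emph{Case 2: some node of $P$ gains $z$, and either no node of $P$ loses $x$ or $\omega(x)<\omega(z)$.} Then $P$ has weight at most $2\omega(z)$. The nodes that gain $z$ lie on the path from $\phi(z)$ to the root; let $u_z$ be the highest. The node $\hi(y,z)$ gains $z$ and its parent's territory contains $z$, so $\hi(y,z)=u_z$. Thus $\lo(x,y)$ lies at the end of a downward path from $u_z$ of weight at most $2\omega(z)$.

There may be many such paths, but one of them dominates. Starting at $u_z$, keep moving to a child with the largest territory, which we call the heavy child. Let $H(z)$ be the longest initial part of this path with weight at most $2\omega(z)$. It depends only on $z$. For some $u\in H(z)$, either $\lo(x,y)=u$, or $x$ and $y$ lie in the territory of the same non-heavy child of $u$. If $c_0$ is the heavy child of $u$, the latter event has probability
\[
\sum_{c\ne c_0}\mu(X_c)^2\le\mu(X_{c_0})\sum_{c\ne c_0}\mu(X_c)\le\tfrac12\Pr[\lo(x,y)=u],
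\]
where $c$ ranges over the children of $u$. Given $z$, this case therefore has probability at most $\frac32\sum_{u\in H(z)}w(u)\le3\omega(z)$.

In total, the probability is at most $2(2+3)\,\E\,\omega(x)$.
\end{proof}

It remains to find a good placement without knowing the weights.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the rounds with $m_j=m(2^{-j})$, so that $\beta=1$. Then locate five more samples of size $m_J$, and $N$ fresh pairs of points. By \eqref{eq:rounds} and Lemmas~\ref{lem:probe} and~\ref{lem:locate}, the number and sizes of the queries are as claimed. Condition on the skeleton for the next three steps.

\emph{Classifiers.} For each node $u$, train a classifier for $X_u$ on each of the five samples. Let $g_u:X\to\{0,1\}$ be their majority vote and $\xi_u$ its error. Let $\zeta$ be the median of the five individual errors. Wherever the majority errs, one of the best three classifiers errs, so $\xi_u\le3\zeta$. Markov's inequality and independence give $\Pr[\zeta>\tau]\le10(N\tau)^{-3}$. Integrating from $\tau=1/N$ yields $\E\zeta^2\le21/N^2$. Hence $\E\xi_u^2\le(14/N)^2$.

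\emph{Weights.} Let $B_u$ be the number of the $N$ pairs whose $\lo$ or $\hi$ is $u$, and put $\hat w(u)=(1+B_u)/N$. There are fewer than $2N$ nodes, so $\sum_u\hat w(u)\le4$. The variable $B_u$ is binomial with parameters $N$ and $w(u)$, so $\E[w(u)/(1+B_u)]\le1/(N+1)$. Hence $\E\sum_uw(u)^2/\hat w(u)\le2$.

\emph{Placement.} Let $p$ assign to each $x\in X$ a probability distribution $p_x$ on the nodes. Let $q_{x,u}$ be the mass of $p_x$ at or below $u$, and put
\[
\delta_u(p)=\frac1n\sum_{x\in X}|q_{x,u}-g_u(x)|.
\]
This is affine in $p$, since $g_u(x)\in\{0,1\}$. Choose $p$ to minimize $\sum_u\hat w(u)\delta_u(p)^2$. This is a convex quadratic program, solvable in polynomial time \citep{KTK79}. Draw $\phi(x)$ from $p_x$ and return $T_\phi$.

Placing every point at its true home is feasible and gives $\delta_u=\xi_u$. The minimum is thus at most $\sum_u\hat w(u)\xi_u^2$. The weights $\hat w$ are independent of the errors $\xi$, so Cauchy--Schwarz gives
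\[
\E\sum_uw(u)\delta_u(p)\le\Big(\E\sum_u\frac{w(u)^2}{\hat w(u)}\Big)^{1/2}\Big(\E\sum_u\hat w(u)\xi_u^2\Big)^{1/2}\le\frac{40}N .
\]
Averaged over the draw of $\phi$, the quantity $\mu(X_u\oplus\widehat X_u)$ is at most $\delta_u(p)+\xi_u$. So the sum in Lemma~\ref{lem:stable} has expectation at most $68/N$.

A triplet of $T^*$ that $T_\phi$ misses is either witnessed by no territory or broken. Lemmas~\ref{lem:coarse} and~\ref{lem:stable}, with \eqref{eq:err}, give $\E\,\err(T^*,T_\phi)=O(1/N)$.
\end{proof}

\subsection{From approximation to exact recovery}

Once $v/\eps$ exceeds $n$, it is cheaper to train weaker classifiers and locate every point.

\begin{theorem}\label{thm:tradeoff}
Suppose the learner has a known rate $v\ge2$, and let $0\le\eps\le1$. An expected $O(\Phi(n,v,\eps))$ queries of size at most $D+1$ suffice to find $T$ with $\E\,\err(T^*,T)\le\eps$. For $\eps=0$, the algorithm always recovers $T^*$ and does not need to know $v$.
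\end{theorem}

\begin{proof}
If $\eps n>v$, then $\Phi=\Theta(v/\eps)$. Apply Theorem~\ref{thm:main} with $m(\alpha)=\lceil v/\alpha\rceil$ and $2^J=\Theta(1/\eps)$.

If $1\le\eps n\le v$, run the rounds with $2^J=\Theta(1/\eps)$ and $m_j=\lceil\eps n\rceil2^j$, so that we may take $\beta=v/(\eps n)$. Then locate every point of $X$ and place it at its home. The cost of this last step is $n$ times that for a uniform point. The total is therefore $O(n\log(2+\beta))=O(\Phi)$. No triple is broken, and Lemma~\ref{lem:coarse} bounds the error.

If $\eps n<1$, run the rounds with $n\le2^J<2n$ and $m_j=2^j$, so that we may take $\beta=v$. Keep drawing points $r_t$ until all of $X$ has appeared, locating and inserting each new one with the classifiers of round $J$. The final skeleton is $T^*$. For a point $x$, the guesses and the replay up to time $2^J$ cost at most \eqref{eq:cost} with $j=J$ and $k=2^J$. Summed over $x\in X$, this has expectation $O(n\log(2+v))$. A replay probe at a later time $t$ requires both $E_t$ and $x\notin\{r_1,\ldots,r_t\}$. The second event depends only on the multiset of draws, so the expected number of such probes for $x$ is at most $\sum_{t>n}(4/t)(1-1/n)^t\le4$. The total is $O(n\log(2+v))=O(\Phi)$.
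\end{proof}

\citet{VD16} interleave random queries with selected ones, to protect against a misleading model. The same device removes the need to know $v$.

\begin{corollary}\label{cor}
Suppose the learner has an unknown rate $v\ge2$, and let $\eps,\delta\in(0,1/2)$. An expected $O((v+\log(1/\delta))/\eps)$ queries of size at most $D+1$ suffice to find $T$ such that $\err(T^*,T)\le\eps$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Comparing querying schemes}

Can any scheme do better, and can simpler schemes do as well? Say that an algorithm \emph{$\eps$-learns} a set of targets if its expected error is at most $\eps$ for each of these targets and each truthful user. Its \emph{cost} is the largest expected number of queries. Put $\eps_0=500^{-3}$; we have not optimized this constant. The proofs for this section are in Appendix~\ref{app}.

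\begin{theorem}\label{thm:lower}
Let $2\le v\le n/2$ be an integer and let $0\le\eps\le\eps_0$. There is a family $\F$ of VC dimension at most $v$ on $n$ points such that $\eps$-learning the binary hierarchies with clusters in $\F$ costs
\begin{enumerate}
\item[(a)] $\Omega(\min(n,v/\eps))$, with queries of any size;
\item[(b)] $\Omega(\Phi(n,v,\eps)/\log s)$, with queries of size at most $s$;
\item[(c)] $\Omega(v/(s^3\eps^2))$, if $n\ge v/\eps$ and each displayed set is a fresh uniformly random set of $s$ points.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:tradeoff} is optimal for binary targets and queries of bounded size. The hard targets are long combs whose order is unknown only locally. Their clusters can be realized by balls in $\R^{v+1}$, so the bounds are tight even for ball-shaped clusters. Also, on a set shattered by a family, every hierarchy has its clusters in that family. By part (a), a family therefore admits a query bound independent of $n$ only if its VC dimension is finite.

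Part (c) is tight as well. The matching upper bound even allows the user's answers to be inconsistent with every tree, although the procedure is not computationally efficient.

\begin{theorem}\label{thm:random}
Let $\F$ have VC dimension at most $v$, where $v\ge2$, and let $0<\eps\le1$. Let the user have an arbitrary fixed odd one out for each set of three points. Let $L(T)$ be the fraction of these choices that $T$ contradicts, and suppose $L(T^*)\le\eta$ for some binary $T^*$ with clusters in $\F$. Then $O(v/\eps^2)$ uniformly random triples suffice to find a binary tree $T$ with $\E L(T)\le2\eta+\eps$.
\end{theorem}

Lastly, Theorem~\ref{thm:main} uses large queries at nodes with many children. This cannot be avoided, even for the $K$-way classification trees that serve as targets in most of the experiments of \citet{VD16}.

\begin{theorem}\label{thm:flat}
Let $v\ge3$ be an integer, $0<\eps\le\eps_0$ and $n\ge v/\eps$. There is a family $\F$ of VC dimension at most $v$ on $n$ points such that $\eps$-learning the hierarchies of depth two with clusters in $\F$, using queries of size at most $s$, costs $\Omega(v/(s\eps)^2)$.
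\end{theorem}

Together with Fact~\ref{fact} and Theorem~\ref{thm:main}, these three theorems give all the entries of Table~\ref{tab}.

\section{Future work}

Our adaptive algorithm relies on truthful answers. We do not know whether $O(v/\eps)$ selected queries achieve error $O(\eta+\eps)$ for the inconsistent user of Theorem~\ref{thm:random}. For targets of unbounded degree, the smallest query size that permits $O(v/\eps)$ queries lies between the orders $\eps^{-1/2}$ and $\eps^{-1}$, and remains to be determined. The algorithm has also not yet been tested on real data.

\appendix
\section{Proof details}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor}]
Make independent trials with $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\ldots$, where $\lambda_0=\lceil\log_2(1/\delta)\rceil$. A trial runs the algorithm of Theorem~\ref{thm:main} with $m_j=\lambda2^j$. Choose $2^J=\Theta(1/\eps)$ so that the expected error is at most $\eps/40$ whenever $\lambda\ge v$. The trial then displays the restriction of its tree to $\lceil C\lambda/\eps\rceil$ random triples. Each draws an objection with probability $\err(T^*,T)$. Stop and return the tree if at most an $\eps/2$ fraction do.

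For a large constant $C$, Chernoff bounds show that a tree of error above $\eps$ is returned with probability at most $2^{-\lambda-1}$, and that a tree of error at most $\eps/4$ is returned with probability at least $0.9$. The first probabilities sum to at most $\delta$.

A trial costs $O((\lambda/\eps)\log(2+v/\lambda))$ in expectation, so those with $\lambda<v$ cost $O(v/\eps)$ together. Each later trial is the last with probability at least $0.8$, while its cost bound only doubles. These cost $O((v+\lambda_0)/\eps)$ together.
\end{proof}

We use the following observation three times. If an algorithm $\eps$-learns a finite set of targets at cost $Q$, then by Markov's inequality it makes at most $4Q$ queries and has error at most $4\eps$ with probability at least $1/2$. Fix a deterministic truthful rule for the user. Then some fixing of the algorithm's randomness achieves both bounds on at least half of the targets. Call those targets \emph{good}.

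\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M$ be the largest multiple of $v$ not exceeding $\min(n/2,\eps_0v/\eps)$. It is at least half of this minimum. Form $M$ \emph{groups} of $b=\lfloor n/(2M)\rfloor$ points each, so that $Mb\ge n/4$. The remaining points, at least $n/2$ of them, form the \emph{tail}. Fix a comb (a binary tree in which every internal node has a leaf child) on each group and on the tail. Arrange the groups into a fixed sequence of \emph{blocks} of $v$ groups each.

A target is given by an ordering of the groups within each block. It splits off the groups one at a time, starting at the root, until only the tail is left. If $x$ is in an earlier group than $y$ and $z$ is in the tail, then $(\{y,z\},x)\in\Delta(T^*)$.

Let $\F$ consist of all clusters of all these targets. Each is either one of the fixed clusters inside a group or the tail, or a \emph{suffix}: the tail together with a final segment of the groups. Suppose $\F$ shatters a set of at least three points. No two of them, say $x,x'$, lie together in a group or in the tail, since for a third point $z$ we could not cut both $\{x,z\}$ and $\{x',z\}$ out of $\{x,x',z\}$. So every pair is cut out by a suffix. A suffix that meets a block contains all later blocks and the tail. Hence the points lie in distinct groups of one block, and the VC dimension is at most $v$.

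To realize $\F$ by balls, let $e_1,\ldots,e_v$ be the standard basis of $\R^v$. Put group $j$ of block $i$, in comb order, on a very short segment at $(i,e_j)\in\R^{v+1}$, and put the tail similarly at $(M/v+1,0)$. The fixed clusters are intervals and are cut out by small balls. The suffix that contains the groups $A$ of block $i$ and all later blocks is cut out by the halfspace $x_0+\sum_{j\in A}x_j>i+\frac12$, and hence by a large ball.

\emph{Part (a).} Give each group an independent fair bit. Order each block by bit, breaking ties by a fixed index. Consider any process that reveals bits adaptively and determines the user's answers from the revealed bits. We claim that it must reveal more than $M/4$ bits in expectation.

Otherwise, the expected number of pairs of groups that share a block and are both unrevealed is at least $M(v-1)/2-M(v-1)/4$. Given everything revealed, each order of such a pair has probability at least $1/4$. So each of the at least $b^2n/2$ triples that the pair forms with the tail is wrong in the output with probability at least $1/4$. The expected error is then at least
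\[
\frac{M(v-1)}4\cdot\frac{b^2n}{8}\cdot\frac6{n^3}\ \ge\ \frac{3(v-1)}{256M}\ \ge\ \frac{3v}{512M}\ >\ \eps,
\]
a contradiction.

Now let the user treat a query as follows. If the revealed bits force some triplet to be missing, she reports it. If they force the displayed tree to be correct, she approves. Otherwise she picks a displayed triple that is wrong for some values of the hidden bits, reveals the bits of its at most three groups, and starts again. Each such step produces a missing triplet with probability at least $1/8$. This user is truthful and reveals at most $24$ bits per query in conditional expectation. The cost is therefore at least $M/96$.

\emph{Part (c).} Use the same random target. Its restriction to $S$ does not depend on the bits unless two points of $S$ share a block. This has probability at most $\binom s2vb/n\le s^2v/(4M)$, and in that case we reveal the at most $s$ bits involved. By the claim, the cost is at least $M^2/(s^3v)$. When $n\ge v/\eps$, we have $M=\Omega(v/\eps)$.

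\emph{Part (b).} If $v\le(1+\eps n)/\eps_0$, then $\Phi\le nv/(1+\eps n)=O(\min(n,v/\eps))$ and part (a) suffices. Otherwise $M\ge n/4$. Use all $(v!)^{M/v}\ge(v/e)^M$ targets, and let the cost be $Q$. A query has at most $s^3$ answers, so the good targets lead to at most $s^{12Q}$ outputs.

Two good targets with the same output differ on at most $8\eps\binom n3$ triples. Each pair of groups that they order differently accounts for at least $n/2$ of these. So they differ by at most $\kappa=\lfloor11\eps nM\rfloor$ inversions. An ordering is determined by its inversion table relative to a given one, so at most $\binom{\kappa+M}{M}\le(e(1+11\eps n))^M$ good targets share an output. Therefore
\[
s^{12Q}\ge\frac12\Big(\frac{v}{e^2(1+11\eps n)}\Big)^M.
\]
Since $v/(1+\eps n)>1/\eps_0>(11e^2)^2$, this gives $Q=\Omega(\Phi/\log s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
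On binary trees, $\err$ is a metric. Let $\mathcal P$ be a maximal set of binary hierarchies with clusters in $\F$ and pairwise distances above $8\eps$. By Fact~\ref{fact} and Theorem~\ref{thm:main}, $\mathcal P$ can be $\eps$-learned at cost $Q=O(v/\eps)$ with three-point queries, each of which has three possible answers. Distinct good targets have distinct outputs, so $|\mathcal P|\le2\cdot3^{4Q}$. By maximality, some $T_0\in\mathcal P$ has $L(T_0)\le\eta+8\eps$.

Draw $q=\lceil(8/\eps)\ln(|\mathcal P|/\eps)\rceil=O(v/\eps^2)$ triples, and return a tree $T\in\mathcal P$ of least empirical loss $\widehat L$. A tree with $L\ge\eps$ has $\widehat L\le L/2$ with probability at most $e^{-q\eps/8}$. So, except with probability $\eps$,
\[
L(T)\le2\widehat L(T)+\eps\le2\widehat L(T_0)+\eps .
\]
Hence $\E L(T)\le2\eta+18\eps$. Replace $\eps$ by $\eps/18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
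Put $\theta=1/500$, $K=\lfloor\theta^2/\eps\rfloor$, $g=v-2$, $M=gK$ and $b=\lfloor n/(2M)\rfloor$. Then $\theta K\ge1$ and $Mb\ge n/4$. Form $K$ \emph{cores} of $gb$ points and $M$ \emph{groups} of $b$ points, and call all of these \emph{parts}. Arrange the groups in $g$ rows of $K$. A target matches each row bijectively to the cores. A \emph{class} consists of a core and its $g$ groups. The children of the root are the classes and any leftover points, and the points of a class are its children.

Let $\F$ consist of $X$, the singletons, and all possible classes. If $\F$ shatters $A$ and $|A|\ge3$, then every set $A\setminus\{x\}$ is cut out by a class. So the points of $A$ lie in distinct parts, and $|A|-1\le g+1$. The VC dimension is thus at most $v$.

\emph{An accurate tree gives short lists.} Let $T$ be the output. For a group $G$ and cores $c\ne c'$, let $f_G(c,c')$ be the fraction of $(x,y,z)\in G\times c\times c'$ with $(\{x,y\},z)\notin\Delta(T)$. No tree has both $(\{x,y\},z)$ and $(\{x,z\},y)$, so $f_G(c,c')+f_G(c',c)\ge1$. Put
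\[
\Lambda_G=\Big\{c:\ \sum_{c'\ne c}f_G(c,c')\le\theta K\Big\}.
\]
Summing over pairs in $\Lambda_G$ gives $|\Lambda_G|\le2\theta K+1\le3\theta K$. If the true core of $G$ is not in $\Lambda_G$, then $T$ misses more than $\theta Kb(gb)^2$ triplets formed by a point of $G$ and two core points. If this happens for more than $M/2$ groups, then
\[
\err(T^*,T)>\frac{3\theta(Mb)^3}{Kn^3}\ge\frac{3\theta}{64K}>4\eps .
\]
So for a good target, at least $h=\lceil M/2\rceil$ groups have their core on their list.

\emph{Matches are hard to find.} A \emph{test} asks whether two parts lie in the same class. Let the user's answer be a fixed function of the query and of the restriction of $T^*$ to its points. A query can then be simulated by $s^2$ tests. Run the algorithm, of cost $Q$, with its randomness fixed as above, and then test each group against every core on its list. Call a positive test \emph{new} if it does not follow from earlier positive tests by transitivity. The new positive tests form a forest on the parts. On a good target, at least $h$ of them occur within the first $R=\lfloor4s^2Q+3\theta KM\rfloor$ tests.

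The positions of the first $h$ new positive tests determine all the answers up to that time, and so determine a forest with $h$ edges. There are at most $\binom Rh$ choices of positions. If the groups chose their cores independently and uniformly, all edges of a given forest would lie within classes with probability at most $K^{-h}$. A uniform target is obtained by conditioning on an event of probability $(K!/K^K)^g\ge e^{-M}$. Therefore
\[
\frac12\le\binom Rh e^MK^{-h}\le\Big(\frac{e^3R}{hK}\Big)^h ,
\]
which gives $R\ge MK/(4e^3)>6\theta MK$. Hence $4s^2Q\ge3\theta MK$, and $Q=\Omega(v/(s\eps)^2)$.
\end{proof}

\end{document}
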